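\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Int}{\Delta^{\circ}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\softmax}{\operatorname{Softmax}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Straight Lines to the Softmax:\\ A Short Convergence Proof for Soft Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem on Soft Preference Optimization (SPO): for Bradley-Terry data, the softmax of the scaled rewards is the only minimizer, the only stationary point, and the global attractor of the preference loss. The proof consists of two one-variable derivatives and a compactness step. It uses no convexity, no information inequality, and no formula for the full gradient. It covers every exponent $\alpha>0$. The endpoint $\alpha=0$ of the published statement is true as a limit, and we show by example that it is false if read literally. A similar sign argument gives the weighted, best-of-$n$ and ranking versions of the theorem.
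\end{abstract}

\section{Introduction}

Preference alignment adjusts a generative model so that it favors the responses that human raters favor. Direct methods such as DPO \citep{rafailov} do this by minimizing a single loss over the policy. \citet{spo} proposed one such method, SPO, whose preference loss compares two responses through their probabilities under the policy, raised to a power $\alpha$. Their main result (their Theorem~1) describes this loss when the labels follow the Bradley-Terry (BT) model with rewards $r$. It says that $q=\softmax(r/\alpha)$ is the unique minimizer, that no other point is stationary, and that $q$ absorbs the gradient flow.

The original proof computes the whole gradient and rearranges a double sum until its sign can be read off. In this work, we obtain the sign from two observations.
\begin{enumerate}
\item The loss of a pair $\{y,y'\}$ depends only on the ratio $\pi(y)/\pi(y')$, and it falls as this ratio approaches $q(y)/q(y')$.
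\item When $\pi$ moves toward $q$ in a straight line, every such ratio moves toward its target.
\end{enumerate}
Hence no pair is ever harmed by a straight move toward $q$, and all three claims follow. The complete proof is Appendix~\ref{app:main}, and it depends on none of the other appendices.

The rest of the paper treats the variants of the theorem in \citet{spo} and two points that their proof leaves open. The first is that a decreasing distance to $q$ does not by itself give convergence, since the flow is undefined on the boundary of the simplex. The second is the case $\alpha=0$, where the statement needs a correction.

\section{Background}\label{sec:background}

Let $\X$ be a finite set of queries and $\Y$ a set of $N\ge2$ responses. In the \emph{tabular model}, a policy is a free choice of one probability vector $\pi(\cdot|x)$ for each query. Each loss below is a sum over $x$ of terms in separate variables, so we fix $x$ and drop it from the notation. We write $\Delta$ for the probability simplex on $\Y$, $\Int$ for its relative interior, and $\pmin=\min_y\pi(y)$.

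\textbf{Data.} Let $\D(y,y')$ be the probability of a sample in which $y$ beats $y'$. The distribution $\D$ has \emph{full support} if all these numbers are positive. It is \emph{consistent with the BT model} \citep{bt} with rewards $r$ if
\begin{equation}\label{eq:bt}
\D(y,y')/\D(y',y)=e^{r(y)-r(y')}\qquad\text{for all }y,y'\in\Y .
\end{equation}
For $\alpha>0$ we write $q=\softmax(r/\alpha)$, so that $q(y)^\alpha$ is proportional to $e^{r(y)}$.

\textbf{Dynamics.} Let $\Pi$ subtract from a vector the mean of its entries. This is the orthogonal projection onto the tangent space of the simplex. The \emph{flow} of a loss $\loss$ is
\begin{equation}\label{eq:flow}
\dot\pi=-\Pi\,\nabla\loss(\pi),\qquad \pi(0)\in\Int ,
\end{equation}
and a \emph{stationary point} is a zero of the right side. We call $q$ \emph{globally absorbing} if every solution stays in $\Int$ for all $t\ge0$ and converges to $q$, with $\|\pi-q\|$ strictly decreasing while $\pi\ne q$. Norms are Euclidean.

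\section{The Basic Loss}\label{sec:basic}

For $\alpha>0$, the SPO preference loss is
\begin{equation}\label{eq:loss}
\loss^\alpha(\pi)=-\frac1\alpha\sum_{y,y'}\D(y,y')\,\log\frac{\pi(y)^\alpha}{\pi(y)^\alpha+\pi(y')^\alpha}.
\end{equation}
Its terms are nonnegative. On the boundary of $\Delta$ at least one of them is infinite, so $\loss^\alpha=+\infty$ there. The next theorem is the main theorem of \citet{spo}, together with a last sentence that explains it.

\begin{theorem}\label{th:main}
Let $\D$ have full support and be consistent with the BT model with rewards $r$, and let $\alpha>0$. In the tabular model, $q=\softmax(r/\alpha)$ is the unique minimizer and the only stationary point of $\loss^\alpha$, and it is globally absorbing. Moreover, $\loss^\alpha$ strictly decreases along the segment from any $\pi\in\Int\setminus\{q\}$ to $q$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The published statement also allows $\alpha=0$, with $\operatorname{argmax}r$ in place of $q$ and with the loss
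\begin{equation}\label{eq:loss0}
\loss^0(\pi)=-\frac12\sum_{y,y'}\D(y,y')\log\frac{\pi(y)}{\pi(y')} .
\end{equation}
That clause is correct as a description of the limit of the minimizers. As a claim about $\loss^0$ itself, it is false.

\begin{proposition}\label{pr:zero}
Let $\D$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item[(i)] As $\alpha\downarrow0$, the minimizer of $\loss^\alpha$ tends to the uniform distribution on $\operatorname{argmax}r$.
\item[(ii)] If $r$ is not constant, then $\loss^0$ is unbounded below and has no stationary point in $\Int$.
\item[(iii)] There is an instance with three responses and distinct rewards in which $\loss^0$ tends to $-\infty$ at every point of an open edge of $\Delta$, and no solution of the flow converges to $\operatorname{argmax}r$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:zero}. From now on $\alpha>0$.

\section{The General Weighted Loss}\label{sec:weighted}

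The general form of SPO multiplies the $(y,y')$ term of \eqref{eq:loss} by a \emph{symmetric positive} weight $\mu(y,y')=\mu(y',y)>0$. The weights may depend on the current policy, but they are held constant when the gradient in \eqref{eq:flow} is taken.

We call $\mu$ \emph{regular} if it depends continuously on the policy in the interior and stays between two positive constants. Every fixed weight function is regular. So is the weight proposed by \citet{spo}, with its average taken over $\D$ or a fixed batch, since it is twice the sigmoid of a bounded continuous function of the policy.

\begin{theorem}\label{th:weighted}
Under the hypotheses of Theorem~\ref{th:main}, let $\mu$ be symmetric positive. Then $q$ is the only fixed point of the weighted flow, and $\|\pi-q\|$ strictly decreases along every solution while $\pi\neq q$. If $\mu$ is regular, then $q$ is globally absorbing.
\end{theorem}

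For fixed weights this is Theorem~\ref{th:main} applied to $\mu\D$, which is again positive and satisfies \eqref{eq:bt}. Appendix~\ref{app:n} proves the general case. For weights that move with the policy, the original proof establishes the fixed-point and distance claims. Section~\ref{sec:limit} shows that global absorption requires an assumption such as regularity.

\section{Other Data Types: Best-of-$n$ and Ranked Preferences}\label{sec:other}

A weight on tuples is symmetric positive if it is positive and unchanged by permuting the tuple. For a tuple $S=(y_1,\dots,y_n)$ with $n\ge2$, let
\[
p_i(\pi;S)=\frac{\pi(y_i)^\alpha}{\sum_{j=1}^n\pi(y_j)^\alpha}.
\]

\textbf{Best-of-$n$ data.} A sample is a tuple $S\in\Y^n$ and the index $i$ of its winner. Consistency with the $n$-ary BT model means $\D(S;i)/\D(S;j)=e^{r(y_i)-r(y_j)}$ for all $S,i,j$. The loss is
\begin{equation}\label{eq:lossn}
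-\frac1\alpha\sum_{S,i}\D(S;i)\,\mu(S)\log p_i(\pi;S).
\end{equation}

\begin{theorem}\label{th:n}
If $\D$ has full support and is consistent with the $n$-ary BT model, and $\mu$ is symmetric positive, then the conclusions of Theorem~\ref{th:weighted} hold for \eqref{eq:lossn}.
\end{theorem}

The proof is in Appendix~\ref{app:n}.

\textbf{Ranked data.} A sample is a tuple listed from best to worst. Consistency with the Plackett-Luce (PL) model \citep{luce,plackett} means that, for a symmetric function $\nu$,
\begin{equation}\label{eq:pl}
\D(y_1,\dots,y_n)=\nu(y_1,\dots,y_n)\prod_{k=1}^{n-1}\frac{e^{r(y_k)}}{\sum_{j\ge k}e^{r(y_j)}} .
\end{equation}
The loss is
\begin{equation}\label{eq:lossrank}
-\frac1\alpha\sum_{k=1}^{n-1}\mathbb{E}_{\D}\Big[\mu_k(y_k,\dots,y_n)\log p_1\big(\pi;(y_k,\dots,y_n)\big)\Big].
\end{equation}

\begin{theorem}\label{th:rank}
If $\D$ has full support and is consistent with the PL model, and $\mu_1,\dots,\mu_{n-1}$ are symmetric positive, then the conclusions of Theorem~\ref{th:weighted} hold for \eqref{eq:lossrank}. Here regularity is required of each $\mu_k$.
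\end{theorem}

Appendix~\ref{app:rank} reduces this to the best-of-$n$ case.

\section{Comparative Analysis: Segments Versus Earlier Proofs}\label{sec:comparison}

The proof in \citet{spo} and ours both pass through the inequality $\ip{\nabla\loss^\alpha(\pi)}{q-\pi}<0$. This inequality, and the use of $\|\pi-q\|$ as a Lyapunov function, are theirs. They derive it by computing each coordinate of the gradient, introducing a symmetric kernel, and transforming a double sum through seven equalities. We apply the chain rule to one ratio and multiply two signs. For best-of-$n$ data they prove a separate inequality with Lagrange multipliers and a case analysis on the exponent. Lemma~\ref{lem:sign} replaces that argument by subtracting a constant.

The shortest other route that we know combines standard facts about the BT likelihood. Nonnegativity of the KL divergence identifies the minimizer, as in \citet{dumoulin}. Convexity in the coordinates $\log\pi$ \citep{hunter} excludes other stationary points. A compactness argument then gives convergence. That route needs an information inequality, a convexity check and a change of coordinates, all of which our proof omits. It also gives less: convexity in $\log\pi$ does not by itself show that the Euclidean distance to $q$ decreases, and the loss no longer serves as a Lyapunov function when the weights move with the policy.

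\section{Related Works}\label{sec:related}

Existence and uniqueness of the BT maximum likelihood estimate go back to \citet{zermelo} and \citet{ford}, and so does the use of the likelihood's vanishing at the boundary. \citet{hunter} extends this theory to rankings. \citet{vojnovic} and \citet{han} analyze iterations that compute the estimate. In alignment, \citet{dumoulin} identify the global minimizer for a family of pairwise losses that includes \eqref{eq:loss}, so that part of Theorem~\ref{th:main} predates SPO. \citet{chen} study how the optimum of related objectives depends on the sampling of pairs.

Our ingredients are classical. A ratio of positive linear functions is monotone along every line \citep[Section~3.4]{boyd}. A gradient that always makes an acute angle with the direction from the minimizer is the idea behind variational coherence \citep{zhou}, and \citet{hinder} study functions that are unimodal on lines through a minimizer. The subtraction in Lemma~\ref{lem:sign} is a standard way to prove Chebyshev's inequality for similarly ordered sequences \citep[for the inequality, see][Section~2.17]{hlp}. The splitting of rankings into stages in Appendix~\ref{app:rank} follows \citet{spo}. We have not seen the segment argument applied to this loss before.

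\section{Limitations}\label{sec:limit}

\textbf{Limitations of the setting.} Like the original theorems, ours concern the tabular model, exactly consistent data, continuous time, and the preference loss without its regularizer. Consistency is what makes all pairs agree on a single target $q$.

\textbf{Limitations on the weights.} Regularity cannot simply be dropped. Take $\alpha=1$, $\Y=\{1,2,3\}$, constant $r$ and uniform $\D$. Let $\mu(1,3)=\mu(2,3)=\pi(3)^2$, and let the remaining weights be $1$. The negative gradient extends continuously to a neighborhood of $(\frac14,\frac34,0)$ in $\Delta$, and at that point it equals $(\frac29,-\frac2{27},0)$. Thus $\dot\pi(3)=-\frac4{81}$ there, and solutions that start nearby leave $\Int$ in finite time.

\newpage
\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The idea is that a straight move toward $q$ helps all pairs at once. Write $\loss=\loss^\alpha$ and let $\pi\in\Int$.

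The terms of \eqref{eq:loss} with $y=y'$ are constant. For a pair $y\ne y'$, put $u=\pi(y)/\pi(y')$ and $u_*=q(y)/q(y')$. By \eqref{eq:bt}, $\D(y,y')=u_*^\alpha\,\D(y',y)$. So the two terms of the pair add up to a positive constant times
\[
\ell(u)=u_*^\alpha\log(1+u^{-\alpha})+\log(1+u^\alpha),
\qquad\text{where}\qquad
\ell'(u)=\frac{\alpha\,(u^\alpha-u_*^\alpha)}{u\,(1+u^\alpha)} .
\]
When $\pi$ moves with velocity $q-\pi$, the ratio $u$ changes at the rate
\[
\frac{q(y)\pi(y')-\pi(y)q(y')}{\pi(y')^2}=\frac{q(y')}{\pi(y')}\,(u_*-u).
\]
This rate and $\ell'(u)$ have opposite signs, unless $u=u_*$, when both vanish. If $\pi\neq q$, some pair has $u\ne u_*$, because both vectors sum to one. Adding over pairs gives
\begin{equation}\label{eq:key}
\ip{\nabla\loss(\pi)}{q-\pi}<0\qquad\text{for all }\pi\in\Int\setminus\{q\}.
\end{equation}

\textbf{Landscape.} The vector $q-\pi$ is tangent to the simplex, so \eqref{eq:key} shows that no $\pi\ne q$ is stationary. Applied at each point of the segment from $\pi$ to $q$, it shows that $\loss$ strictly decreases along that segment. Hence $q$ is the unique minimizer, and it is stationary because it is interior.

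\textbf{Flow.} The term of \eqref{eq:loss} in which the least likely response beats the most likely one is at least $(\min\D)\log\frac1{N\pmin}$. So the sublevel sets of $\loss$ are compact subsets of $\Int$. Along the flow, $\frac{d}{dt}\loss=-\|\Pi\nabla\loss\|^2\le0$. A solution therefore stays in one such set $K$ and exists for all time. By \eqref{eq:key},
\[
\frac{d}{dt}\,\frac12\|\pi-q\|^2=\ip{\nabla\loss(\pi)}{q-\pi}<0\qquad\text{while }\pi\ne q .
\]
For any $\varepsilon>0$, this derivative is below a negative constant on the compact set $\{\pi\in K:\|\pi-q\|\ge\varepsilon\}$. The solution must therefore leave that set, and it cannot return. Thus $\pi(t)\to q$. \qed

\section{Proof of Theorems~\ref{th:weighted} and~\ref{th:n}}\label{app:n}

We again show that each comparison gains from a move toward $q$. We then keep the flow away from the boundary without using the loss, which need not decrease when the weights move.

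Theorem~\ref{th:weighted} is the case $n=2$ of Theorem~\ref{th:n}, with $\D(y,y';1)=\frac12\D(y,y')$ and $\D(y,y';2)=\frac12\D(y',y)$. For a tuple $S$, abbreviate $p_i=p_i(\pi;S)$ and $p_i^*=p_i(q;S)$. Consistency says that $\D(S;i)=p_i^*\sum_j\D(S;j)$. So the loss \eqref{eq:lossn} equals $\sum_Sw_S\ell_S$, where
\[
w_S=\mu(S)\sum_j\D(S;j)>0,\qquad
\ell_S(\pi)=-\sum_ip_i^*\log\pi(y_i)+\frac1\alpha\log\sum_i\pi(y_i)^\alpha .
\]
For every vector $h$, differentiation gives
\begin{equation}\label{eq:dir}
-\ip{\nabla\ell_S(\pi)}{h}=\sum_i(p_i^*-p_i)\,\frac{h(y_i)}{\pi(y_i)} .
\end{equation}

\begin{lemma}\label{lem:sign}
The quantity $g_S=-\ip{\nabla\ell_S(\pi)}{q-\pi}$ is nonnegative, and it is zero only if $q/\pi$ is constant on $S$.
\end{lemma}

\begin{proof}
Let $t_i=q(y_i)/\pi(y_i)$. Then $p_i^*=p_i\,(t_i/\tau)^\alpha$ for a number $\tau>0$ that does not depend on $i$. By \eqref{eq:dir} and $\sum_i(p_i^*-p_i)=0$,
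\[
g_S=\sum_i(p_i^*-p_i)(t_i-1)=\sum_i(p_i^*-p_i)(t_i-\tau).
\]
The two factors of each term in the last sum have the same sign, and they vanish only when $t_i=\tau$.
\end{proof}

Put $v=-\sum_Sw_S\nabla\ell_S$, so that the flow is $\dot\pi=\Pi v$, and put $g=\ip{v}{q-\pi}=\sum_Sw_Sg_S$. At $\pi=q$ we have $v=0$ by \eqref{eq:dir}. At any other $\pi$, the ratio $q/\pi$ is not constant on some tuple $(y,y',\dots,y')$, so $g>0$. Thus $q$ is the only fixed point, and
\begin{equation}\label{eq:dist}
\frac{d}{dt}\,\frac12\|\pi-q\|^2=-g<0\qquad\text{while }\pi\ne q .
\end{equation}
This proves the claims for arbitrary weights.

Now let the weights be regular. There are constants $c,C>0$ such that, throughout $\Int$,
\begin{equation}\label{eq:bounds}
|v(y)|\le C/\pi(y)\qquad\text{and}\qquad g\ge c/\pmin-C .
\end{equation}
The first bound follows from \eqref{eq:dir}. For the second, take $S=(y,y',\dots,y')$, where $y$ is a least likely and $y'$ a most likely response. Then $g_S=(p_1^*-p_1)(t_1-t_2)$, with
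\[
p_1\le(N\pmin)^\alpha,\qquad t_1\ge\min q/\pmin,\qquad t_2\le N,
\]
and $p_1^*$ is one of finitely many positive numbers. So $g\ge c/\pmin$ when $\pmin$ is small. Elsewhere the bound follows from $g\ge0$ after enlarging $C$.

\textbf{The flow stays in the interior.} Solutions exist locally by Peano's theorem. Consider one with maximal interval $[0,T)$. By \eqref{eq:dist}, $\int_0^Tg\,dt\le\frac12\|\pi(0)-q\|^2\le1$. Suppose that $T<\infty$. By \eqref{eq:bounds}, $1/\pmin$ is integrable on $[0,T)$, and hence so is $\|\dot\pi\|$. Therefore $\pi(t)$ has a limit $\bar\pi\in\Delta$ as $t\uparrow T$.

Suppose that $A=\{y:\bar\pi(y)=0\}$ is nonempty. Let $z$ equal $q$ on $A$ and $-\kappa$ off $A$, where $\kappa>0$ makes the entries of $z$ sum to zero. Then
\[
\frac{d}{dt}\ip{z}{\pi}=\ip{z}{v}=g+\ip{z-q+\pi}{v}.
\]
The last inner product is bounded near $T$: its terms on $A$ are $\pi(y)v(y)$, and off $A$ the entries $v(y)$ are bounded. Since $g\to\infty$, the function $\ip{z}{\pi}$ is increasing near $T$. But
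\[
\ip{z}{\pi-\bar\pi}=\sum_{y\in A}\big(q(y)+\kappa\big)\pi(y)
\]
is positive and tends to zero, a contradiction. So $\bar\pi\in\Int$. This argument uses only upper and lower bounds on the weights, so it applies to every query even if the weights couple different queries. The solution therefore extends past $T$, contradicting maximality. Hence $T=\infty$.

\textbf{The flow converges.} On $\{\pi\in\Int:\|\pi-q\|\ge\varepsilon\}$, the quantity $g$ has a positive lower bound. Near the boundary this follows from \eqref{eq:bounds}. On the remaining compact set it follows from $g\ge(\min_Sw_S)\sum_Sg_S$ and continuity. Since $\int_0^\infty g\,dt\le1$, the distance to $q$ falls below $\varepsilon$, and by \eqref{eq:dist} it stays there. \qed

\section{Proof of Theorem~\ref{th:rank}}\label{app:rank}

We show that each stage of a ranking is a consistent best-of-$m$ sample. Fix $k$ and let $m=n-k+1$. Draw a ranking from $\D$, discard its first $k-1$ entries, and shuffle the others uniformly to obtain $S=(s_1,\dots,s_m)$. Let $i$ be the position to which $y_k$ moves, and let $\D_k$ be the law of $(S;i)$. By the symmetry of $\mu_k$, the $k$th summand of \eqref{eq:lossrank} is the loss \eqref{eq:lossn} for $\D_k$ and $\mu_k$. Also,
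\[
\D_k(S;i)=\frac1{m!}\sum_{y_1,\dots,y_{k-1}}\ \sum_{\sigma:\,\sigma(1)=i}\D\big(y_1,\dots,y_{k-1},s_{\sigma(1)},\dots,s_{\sigma(m)}\big),
\]
where $\sigma$ ranges over permutations of $\{1,\dots,m\}$.

Substitute \eqref{eq:pl}. The function $\nu$ and the first $k-1$ factors do not depend on $\sigma$. The $k$th factor is $e^{r(s_i)}/\sum_je^{r(s_j)}$. The product of the later factors sums to one over $\sigma$, since it is the PL distribution on orderings of the other $m-1$ positions. So $\D_k(S;i)$ is $e^{r(s_i)}$ times a positive number that does not depend on $i$. That is, $\D_k$ has full support and is consistent with the $m$-ary BT model.

The ranking loss is therefore $\sum_Sw_S\ell_S$, summed over all tuples of lengths $2,\dots,n$, with positive weights that are regular if the $\mu_k$ are. The argument of Appendix~\ref{app:n} never uses that the tuples have equal length, so it applies unchanged. \qed

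\section{Proof of Proposition~\ref{pr:zero}}\label{app:zero}

Part (i) follows from Theorem~\ref{th:main}, since $e^{(r(y)-\max r)/\alpha}$ equals $1$ on $\operatorname{argmax}r$ and tends to $0$ elsewhere.

For (ii), write
\[
\loss^0(\pi)=-\frac12\sum_yb(y)\log\pi(y),\qquad b(y)=\sum_{y'}\big(\D(y,y')-\D(y',y)\big).
\]
By \eqref{eq:bt}, $b$ is positive at a best response and negative at a worst one. So the gradient has entries of both signs, and its projection is never zero. Sending only the probability of a worst response to zero sends $\loss^0$ to $-\infty$.

For (iii), take $\Y=\{1,2,3\}$, $e^{r}=(3,2,1)$, and $\D(y,y')=\frac29\,e^{r(y)}/(e^{r(y)}+e^{r(y')})$. This is a consistent probability distribution with full support, and
\[
270\,\loss^0(\pi)=-21\log\pi(1)-4\log\pi(2)+25\log\pi(3).
\]
The loss tends to $-\infty$ at every point $(s,1-s,0)$ with $0<s<1$. Along the flow,
\[
270\,\dot\pi(2)=\frac{8}{3\pi(2)}+\frac{25}{3\pi(3)}-\frac{7}{\pi(1)},
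\]
which is positive whenever $\pi(1)\ge\frac23$. So $\pi(2)$ increases near the vertex $(1,0,0)$, and no solution converges to that vertex in finite or infinite time. Continuing along the edge $\pi(3)=0$ with the two finite terms does not help, because their sum is minimized at $(\frac{21}{25},\frac4{25},0)$. \qed

\end{document}
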